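# Global convergence of the unmodified Hestenes–Stiefel method on bounded level sets with a nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi and Guo proved the global convergence of a family of conjugate gradient methods joining the Polak–Ribière–Polyak and Liu–Storey formulas. We enlarge this family to a triangle whose third vertex is the Hestenes–Stiefel (HS) formula. Whether some line search makes the unmodified HS method globally convergent has been an open question. We construct one for possibly nonconvex functions with a Lipschitz gradient and a bounded initial level set. Without restarts or truncation, the method is then well defined, generates sufficient descent directions, and either reaches a stationary point or satisfies $\liminf\|g_k\|=0$. The search is nonmonotone, with increases of the objective below any prescribed tolerance, and needs no constants of the problem. If the iterates converge to a point near which the Hessian is continuous and positive definite, the rate is R-linear. At every other point of the triangle, backtracking gives $\lim\|g_k\|=0$ under the hypotheses of Shi and Guo.

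*MSC:* 90C30; 65K05; 49M37

*Keywords:* Unconstrained optimization; Hestenes–Stiefel method; Nonmonotone line search; Global convergence

## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable, with gradient $g$. We study the problem
$$\min f(x),\qquad x\in R^n. \tag{1}$$
A line search method for (1) chooses directions $d_k$ and step sizes $\alpha_k>0$ and sets
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k=0,1,2,\dots \tag{2}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The directions satisfy the sufficient descent condition if, for a constant $c\in(0,1)$,
$$g_k^Td_k\le -c\|g_k\|^2. \tag{3}$$

Most step size rules are built from two tests. With $\mu,\sigma\in(0,1)$, they are the Armijo condition
$$f(x_k+\alpha d_k)\le f_k+\mu\alpha g_k^Td_k \tag{4}$$
and the curvature condition of Wolfe,
$$g(x_k+\alpha d_k)^Td_k\ge\sigma g_k^Td_k. \tag{5}$$
The nonmonotone rule of Grippo, Lampariello and Lucidi [11] replaces $f_k$ in (4) by the largest of the last few function values.

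In a conjugate gradient method the directions are
$$d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{6}$$
The Polak–Ribière–Polyak (PRP) [18,19], Liu–Storey (LS) [15] and Hestenes–Stiefel (HS) [14] coefficients share a numerator:
$$\beta_{k+1}^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_{k+1}^{LS}=\frac{g_{k+1}^Ty_k}{-g_k^Td_k},\qquad \beta_{k+1}^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$
Among them, only HS gives the conjugacy relation $d_{k+1}^Ty_k=0$ regardless of the step size.

The Fletcher–Reeves and Dai–Yuan methods converge on nonconvex functions under suitable Wolfe conditions [1,6]. The three formulas above behave differently. They coincide under exact line search, and Powell [20] showed that the gradients can then stay away from zero. Recent counterexamples with strong Wolfe steps, for methods satisfying the conjugacy relation, appear in [8].

One remedy is to change the direction. Gilbert and Nocedal [9] replace $\beta_k$ by $\max\{\beta_k,0\}$. They prove $\liminf\|g_k\|=0$ for a Lipschitz gradient and a bounded level set, assuming Wolfe steps and (3). Other modified directions are analyzed in [13,16].

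A second remedy keeps the formula and changes the line search. This was done for PRP by Grippo and Lucidi [12] and by Dai [4]. Shi and Guo [21] treated the edge $v=0$ of the family
$$\beta_{k+1}=\frac{g_{k+1}^Ty_k}{(1-u-v)\|g_k\|^2-u\,g_k^Td_k+v\,d_k^Ty_k},\qquad u,v\ge0,\quad u+v\le1, \tag{7}$$
which is part of the three-parameter family of [7]. Their main theorem gives $\lim\|g_k\|=0$ under a nonmonotone backtracking search, when $f$ is bounded below and has a Lipschitz gradient.

These searches rely on the fact that a short step makes $\beta_{k+1}$ small. That fails at the HS vertex $v=1$. An Armijo-type rule for HS was proposed in [2], but shortening the step cannot work for all smooth functions. Indeed, the first HS iteration gives
$$g_1^Td_1=-\frac{\|g_0\|^2\|g_1\|^2-(g_0^Tg_1)^2}{d_0^Ty_0}.$$
If $f$ has negative curvature along $g_0$, no sufficiently short step produces a descent direction. If $n=1$, then $d_1=0$ whenever it is defined. Shi and Guo name HS together with PRP and LS as a method lacking a convergence result, but their family does not contain it. Dai [5] asks whether some line search makes the unmodified HS method well defined and globally convergent, and suggests that the answer may be negative. To our knowledge the question has remained open.

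In this paper we give a positive answer, with a nonmonotone search, under the assumptions on $f$ used in [9]. The results cover the whole triangle (7).

- For $v>0$, which includes HS, a Lipschitz gradient and a bounded level set give (3) and $\liminf\|g_k\|=0$ under a new line search (Theorem 3.1). This is the main result.
- For $v<1$, the conclusion $\lim\|g_k\|=0$ of [21] holds under the hypotheses of [21], with a backtracking search (Theorem 3.2). This part is a direct adaptation of their argument.

The new idea is to exploit a negative coefficient. If $\beta_{k+1}<0$, the step size $\hat\alpha=-\alpha_k/\beta_{k+1}$ is positive, and (2) and (6) give
$$x_{k+1}+\hat\alpha d_{k+1}=x_k-\hat\alpha g_{k+1}. \tag{8}$$
Two iterations thus combine into a gradient-like step from $x_k$. When $v>0$, going past a minimizer on the ray enlarges the denominator in (7) and bounds $\hat\alpha$ from below, however poor the direction $d_k$ is. Our search looks for either such an overshoot or a step with $\beta_{k+1}\ge0$. Runs of steps of the second kind are controlled by adapting the argument of [9]. The temporary increases of $f$ are managed by target values, in the spirit of the watchdog technique [3] and of level methods [10].

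Section 2 describes the line search and shows that it is well defined. Section 3 proves global convergence, Section 4 treats the rate, and Section 5 lists the questions that remain.

## 2. New nonmonotone line search

Let $\mathcal L=\{x: f(x)\le f(x_0)\}$. We use the following assumptions, the first two of which are those of [21].

**(H1)** $f$ is continuously differentiable and bounded below on $R^n$.

**(H2)** $\|g(x)-g(y)\|\le L\|x-y\|$ for some $L>0$ and all $x,y$ in an open convex set containing $\mathcal L$.

**(H3)** $\mathcal L$ is bounded.

Under (H3), let $R$ be the diameter of $\mathcal L$ and let $G=\max_{\mathcal L}\|g\|$. The algorithm does not use $L$, $R$ or $G$.

Fix an iteration $k$ at which $g_k\ne0$ and (3) holds. Define
$$\phi(\alpha)=f(x_k+\alpha d_k),\qquad h(\alpha)=g(x_k+\alpha d_k),\qquad N(\alpha)=h(\alpha)^T(h(\alpha)-g_k),$$
$$D(\alpha)=(1-u-v)\|g_k\|^2-u\phi'(0)+v(\phi'(\alpha)-\phi'(0)).$$
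Then $\beta_{k+1}=N(\alpha_k)/D(\alpha_k)$. If $\alpha$ satisfies (5), then (3) gives
$$D(\alpha)\ge c(1-\sigma)\|g_k\|^2>0,\qquad D(\alpha)\ge v(\phi'(\alpha)-\phi'(0)). \tag{9}$$
We call $\alpha>0$ *admissible* if it satisfies (5) and
$$N(\alpha)\phi'(\alpha)\le(1-c)D(\alpha)\|h(\alpha)\|^2. \tag{10}$$
After an admissible step, $\beta_{k+1}$ is defined and has the sign of $N(\alpha_k)$, and (3) holds at $k+1$.

Let $\alpha_k^A$ be the largest of $1,\frac12,\frac14,\dots$ satisfying (4). A *standard step* is any admissible $\alpha$ with $\phi(\alpha)\le\phi(\alpha_k^A)$. One is obtained by starting the following bracketing procedure (cf. [17]) from $\alpha_k^A$.

**Descent search.** The input is $a>0$ with $\phi(a)<\phi(0)$. If $\phi'(a)\ge0$, set $b=0$. Otherwise let $b$ be the first of $2a,4a,\dots$ with $\phi(b)\ge\phi(a)$. While $a$ is not admissible, put $t=(a+b)/2$ and replace $(a,b)$ by

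- $(a,t)$, if $\phi(t)\ge\phi(a)$;
- $(t,b)$, if $\phi(t)<\phi(a)$ and $\phi'(t)(b-a)\le0$;
- $(t,a)$, otherwise.

The output is $a$.

The second procedure may go uphill.

**Tilted search.** The input is $q>0$ and $b>0$ with $\psi(b)>0$, where
$$\psi(\alpha)=\phi(\alpha)-\phi(0)-2q\alpha.$$
Start with $a=0$. Put $t=(a+b)/2$, and output $t$ if $\psi(t)\le0$ and one of the following holds:

- **(F)** $t$ is admissible and $N(t)\ge0$;
- **(R)** $\phi'(t)\ge q$ and $N(t)<0$.

Otherwise, set $a=t$ if
$$\psi(t)\le0\quad\text{and}\quad\min\{\phi'(t),N(t)\}<0, \tag{11}$$
set $b=t$ if (11) fails, and repeat.

If either search runs forever, its output is defined to be the common limit of $a$ and $b$. Lemma 2.2 shows that this can happen only when the limit is a stationary point of $f$. Some such provision is needed for HS, because for $n=1$ only a step to a stationary point is admissible.

Below, to *take* a step $\alpha$ means to set $\alpha_k=\alpha$, compute $x_{k+1}$ and $d_{k+1}$ from (2), (6) and (7), increase $k$ by one, and stop if the new gradient is zero. We write $\gamma_k=\min_{j\le k}\|g_j\|$.

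**Algorithm (A).**

**Step 0.** Choose $u\ge0$ and $v>0$ with $u+v\le1$, constants $\mu,\sigma,c\in(0,1)$, a tolerance $\eta>0$, and $x_0$ with $g_0\neq0$. Set $k=0$ and $d_0=-g_0$, and take a standard step. Put $\eta_0=\min\{\eta,f_0-f_1\}$ and $\eta_j=2^{-j}\eta_0$ for $j\ge1$. Set $i=2$.

**Step 1.** Set $T=f_k-e^{-4i^2}\eta_i$ and $\ell=0$.

**Step 2.** Compute a standard step $\bar\alpha$. If at least one of
$$f_k\le T,\qquad \|d_k\|\le i\|g_k\|,\qquad \ell>i,\qquad \gamma_k\le1/i \tag{12}$$
holds, take $\bar\alpha$ and go to Step 6.

**Step 3.** If $N(\bar\alpha)\ge0$, add $\bar\alpha\|d_k\|$ to $\ell$, take $\bar\alpha$ and go to Step 2.

**Step 4.** Set $q=i(f_k-T)\|d_k\|$ and $b=i/\|d_k\|$. If $\psi(b)\le0$, take $\bar\alpha$ and go to Step 6. Otherwise let $\alpha$ be the output of the tilted search. If it satisfies (F), add $\alpha\|d_k\|$ to $\ell$, take $\alpha$ and go to Step 2.

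**Step 5.** Here $\alpha$ satisfies (R). Take $\alpha$. With the new value of $k$, put $\hat\alpha=-\alpha_{k-1}/\beta_k$. Start the descent search from whichever of $\alpha_k^A$ and $\hat\alpha$ gives the smaller value of $\phi$, and take its output.

**Step 6.** If $f_k>T$ or $\gamma_k\le1/i$, increase $i$ by one. Go to Step 1.

Every direction is given by (6) and (7). The quantities $i$, $T$ and $\ell$ affect only the step sizes.

A *cycle* is one passage from Step 1 to Step 6. It has *index* $i$ and *target* $T$, and its first and last points both count among its iterates. The steps whose lengths are added to $\ell$ are called *forward steps*; they have $\beta_{k+1}\ge0$. Every step not produced by the tilted search is a standard step, including the second step in Step 5.

We now establish the basic properties of the algorithm.

**Lemma 2.1.** *Assume (H1) and (H2). If $x\in\mathcal L$ and $g(x)^Tw<0$, then*
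$$f(x+tw)\le f(x)+t\,g(x)^Tw+\tfrac12Lt^2\|w\|^2\qquad\text{for }0\le t\le\frac{2|g(x)^Tw|}{L\|w\|^2}. \tag{13}$$
*If $x_k\in\mathcal L$, $g_k\ne0$ and (3) holds, then a standard step satisfies*
$$f_k-f_{k+1}\ge\kappa\frac{\|g_k\|^4}{\|d_k\|^2},\qquad \kappa=\mu c^2\min\Big\{c,\frac{1-\mu}{L}\Big\}. \tag{14}$$

**Proof.** Let $\bar t$ be the first positive $t$ with $f(x+tw)=f(x)$, or $\infty$ if there is none. For $t\le\bar t$ the point $x+tw$ lies in $\mathcal L$, so integrating (H2) gives the inequality in (13). If $\bar t$ is finite, this inequality at $\bar t$ shows that $\bar t\ge2|g(x)^Tw|/(L\|w\|^2)$. This proves (13).

By (13), condition (4) holds for $\alpha\le2(1-\mu)|g_k^Td_k|/(L\|d_k\|^2)$. Hence
$$f_k-f_{k+1}\ge\mu\alpha_k^A|g_k^Td_k|\ge\mu\min\Big\{c\|g_k\|^2,\ \frac{(1-\mu)c^2\|g_k\|^4}{L\|d_k\|^2}\Big\}.$$
Since (3) implies $\|d_k\|\ge c\|g_k\|$, we obtain (14). $\square$

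**Lemma 2.2.** *Assume (H1)–(H3). Let $x_k\in\mathcal L$ and $g_k\ne0$, and let (3) hold.*

*(a) The descent search started from $a_0$ outputs an admissible $\alpha$ with $\phi(\alpha)\le\phi(a_0)$.*

*(b) The tilted search started from $b_0$ outputs an admissible $\alpha\le b_0$ that satisfies $\psi(\alpha)\le0$ and either (F) or (R).*

*Each search is finite unless its output satisfies $h(\alpha)=0$.*

**Proof.** We use the following observation. Suppose that
$$\phi'(\alpha^*)\ge0\quad\text{and}\quad N(\alpha^*)\phi'(\alpha^*)\le0 \tag{15}$$
for some $\alpha^*\ge0$. Then $\alpha^*>0$ and $\alpha^*$ is admissible. If also $h(\alpha^*)\ne0$, then (5) and (10) are strict, so every point near $\alpha^*$ is admissible.

(a) The initial $b$ exists by (H3). Each update halves $|b-a|$ and preserves
$$\phi(a)\le\phi(a_0),\qquad \phi(a)\le\phi(b),\qquad \phi'(a)(b-a)\le0.$$
By the mean value theorem, $\phi'(\xi)(b-a)\ge0$ for some $\xi$ between $a$ and $b$. Thus each closed bracket contains a zero of $\phi'$. If the search is infinite, its limit $\alpha^*$ has $\phi'(\alpha^*)=0$ and $\phi(\alpha^*)\le\phi(a_0)$, so (15) holds. It is a limit of inadmissible points, and therefore $h(\alpha^*)=0$.

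(b) A point satisfying (R) satisfies (15), so the claim is clear if the search is finite. Suppose that it is infinite, with brackets $[a_j,b_j]$ shrinking to $\alpha^*$. Every $a_j$ satisfies (11), and no $b_j$ does.

Suppose that $\psi(b_j)>0$ for infinitely many $j$. Since $\psi(a_j)\le0$, the mean value theorem gives $\psi'(\alpha^*)\ge0$, that is, $\phi'(\alpha^*)\ge2q$. For large $j$ we then have $\phi'(a_j)\ge q$. In particular $a_j\neq0$, so $a_j$ was a trial point, and (11) forces $N(a_j)<0$. The search would have stopped at $a_j$ by (R), a contradiction.

Hence $\psi(b_j)\le0$ for all large $j$. These $b_j$ differ from $b_0$ and were trial points. Since they violate (11), they satisfy $\phi'(b_j)\ge0$ and $N(b_j)\ge0$. Since they were not accepted under (F), they are inadmissible. Taking limits along $a_j$ and $b_j$ gives
$$\psi(\alpha^*)\le0,\qquad\min\{\phi'(\alpha^*),N(\alpha^*)\}=0.$$
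Thus (15) and (F) hold at $\alpha^*$, and $h(\alpha^*)=0$ as in (a). $\square$

**Lemma 2.3.** *Assume (H1)–(H3). Then Algorithm (A) is well defined, all its steps are admissible, and (3) holds at every iterate. The iterates of a cycle with index $i$ and target $T$ satisfy*
$$f_k\le T+\eta_i. \tag{16}$$
*Moreover,*
$$f_k\le f_0-\eta_0/2\qquad(k\ge1), \tag{17}$$
*and if $x_j$ belongs to a cycle with index $i$, then*
$$f_k\le f_j+3\eta_i\qquad(k\ge j). \tag{18}$$

**Proof.** We prove the estimates for the iterates generated up to any given moment. By (17) the latest iterate lies in $\mathcal L$, and by admissibility it satisfies (3). Lemma 2.2 then supplies the next step, so the algorithm is well defined by induction.

Standard steps decrease $f$. A step from the tilted search is taken only when $f_k>T$. For such a step, $\psi(\alpha_k)\le0$ gives
$$f_{k+1}-T\le(1+2i\|s_k\|)(f_k-T)\le e^{2i\|s_k\|}(f_k-T).$$
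This step has length at most $i$. It is taken only when $\ell\le i$, and all earlier steps of the cycle are counted in $\ell$. The tilted steps of a cycle therefore have total length at most $2i$. Since $f-T$ starts at $e^{-4i^2}\eta_i$, we obtain (16).

In particular, during a cycle $f$ exceeds its starting value by less than $\eta_i$. A cycle that ends above its starting value misses its target, so Step 6 increases $i$. This happens at most once for each index. Consequently, if a cycle with index $i$ starts at $x_p$, then
$$f_k\le f_p+\sum_{r\ge i}\eta_r=f_p+2\eta_i\qquad(k\ge p). \tag{19}$$
With $p=1$ and $i=2$ this gives $f_k\le f_1+\eta_0/2$, and (17) follows.

Finally, let $x_j$ belong to a cycle with index $i$. If $f_j>T$, the later values in this cycle are at most $f_j+\eta_i$ by (16). If $f_j\le T$, at most one step of the cycle remains, and it is standard. Applying (19) to the next cycle proves (18). $\square$

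## 3. Global convergence

In Lemmas 3.1–3.3 we assume (H1)–(H3) and that Algorithm (A) generates an infinite sequence. By (9) and (H2),
$$|\beta_{k+1}|\le\frac{GL\|s_k\|}{c(1-\sigma)\|g_k\|^2}. \tag{20}$$
If step $k$ is a forward step, all four conditions in (12) fail at $k$. In particular $\|d_k\|>i\|g_k\|\ge2\|g_k\|$, so (6) gives
$$\|d_k\|\le2|\beta_k|\,\|d_{k-1}\|. \tag{21}$$

**Lemma 3.1.** *Every cycle is finite, and the index $i$ tends to infinity.*

**Proof.** An infinite cycle would consist of forward steps. Throughout it we would have $\ell\le i$, $\|g_k\|>1/i$ and $\|d_k\|>i\|g_k\|>1$. The first bound gives $s_k\to0$. Then $\beta_k\to0$ by (20) and $d_k\to0$ by (21), a contradiction.

There are therefore infinitely many cycles. If $i$ were eventually constant, every late cycle would reach its target and decrease $f$ by at least $e^{-4i^2}\eta_i$. This contradicts (H1). $\square$

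The next lemma rests on the observation of Gilbert and Nocedal [9] that long directions turn slowly when the coefficients are nonnegative.

**Lemma 3.2.** *Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$, and put $C=GL/(c(1-\sigma)\epsilon^2)$. Then $\ell\le2R$ throughout every cycle with index $i\ge2Ge^{4CR}/\epsilon$.*

**Proof.** There is nothing to prove if the cycle has no forward step. Otherwise its forward steps have consecutive numbers $p,\dots,p'$. Put $e_k=d_k/\|d_k\|$. For $p<k\le p'$ we have $\beta_k\ge0$, so
$$e_k=-\frac{g_k}{\|d_k\|}+\lambda_ke_{k-1}\qquad\text{with }\lambda_k\ge0.$$
Since $e_k$ and $e_{k-1}$ are unit vectors, $|\lambda_k-1|\le\|g_k\|/\|d_k\|$. Together with (20) and (21), this gives
$$\|e_k-e_{k-1}\|\le\frac{2G}{\|d_k\|},\qquad \|d_k\|\le2C\|s_{k-1}\|\,\|d_{k-1}\|. \tag{22}$$

Let $S_m=\sum_{k=p}^m\|s_k\|$, with $S_{p-1}=0$. We prove $S_m\le2R$ by induction. Let $p\le m\le p'$ and suppose that $S_{m-1}\le2R$. For $1\le r\le m-p$, the second estimate in (22) and the arithmetic–geometric mean inequality give
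$$\frac{\|d_m\|}{\|d_{m-r}\|}\le\prod_{k=m-r}^{m-1}2C\|s_k\|\le\Big(\frac{4CR}{r}\Big)^r\le\frac{(4CR)^r}{r!}.$$
Since $\|d_m\|>i\epsilon$, it follows that
$$\sum_{k=p}^m\frac1{\|d_k\|}\le\frac{e^{4CR}}{i\epsilon}\le\frac1{2G}.$$
The first estimate in (22) now shows that $\|e_k-e_p\|\le1$, that is, $e_k^Te_p\ge\frac12$, for $p\le k\le m$. Hence
$$R\ge(x_{m+1}-x_p)^Te_p=\sum_{k=p}^m\|s_k\|\,e_k^Te_p\ge\tfrac12S_m.$$
This completes the induction. $\square$

We next show that an overshoot either recovers all the increases made in its cycle or produces a good direction.

**Lemma 3.3.** *Suppose that step $k$ comes from the tilted search and satisfies (R), in a cycle with index $i$ and target $T$. If $\|g_{k+1}\|\ge\epsilon>0$ and*
$$i\ge\max\Big\{\frac{2L}{v\epsilon},\ 1+\frac{LR}{\epsilon}\Big\},$$
*then $f_{k+2}\le T$ or $\|d_{k+1}\|\le i\|g_{k+1}\|$.*

**Proof.** Let $N$ and $D$ refer to iteration $k$. By (9), (R) and (H2),
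$$D(\alpha_k)\ge vq=vi(f_k-T)\|d_k\|,\qquad 0<-N(\alpha_k)\le L\alpha_k\|d_k\|\,\|g_{k+1}\|.$$
Therefore
$$\hat\alpha=-\frac{\alpha_k}{\beta_{k+1}}=\frac{\alpha_kD(\alpha_k)}{-N(\alpha_k)}\ge\frac{vi(f_k-T)}{L\|g_{k+1}\|}. \tag{23}$$

Suppose first that $\hat\alpha\le1/L$. The inequality $N(\alpha_k)<0$ means that $g_k^Tg_{k+1}>\|g_{k+1}\|^2$. Hence (13) applies with $x=x_k$, $w=-g_{k+1}$ and $t=\hat\alpha$. By Step 5, Lemma 2.2(a), (8) and (23),
$$f_{k+2}\le f(x_k-\hat\alpha g_{k+1})\le f_k-\frac{\hat\alpha}2\|g_{k+1}\|^2\le f_k-\frac{vi\epsilon}{2L}(f_k-T)\le T.$$

If instead $\hat\alpha>1/L$, then $\|\beta_{k+1}d_k\|=\|s_k\|/\hat\alpha\le LR$. Thus
$$\|d_{k+1}\|\le\|g_{k+1}\|+LR\le i\|g_{k+1}\|.\qquad\square$$

**Theorem 3.1.** *Assume (H1)–(H3) and let $v>0$; the case $v=1$ is the HS method. Then Algorithm (A) is well defined, its steps are positive and satisfy (5), its directions satisfy (3), and*
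$$f_k<f_j+\eta\qquad\text{whenever }j\le k.$$
*Either it stops at a stationary point, or $\{f_k\}$ converges and*
$$\liminf_{k\to\infty}\|g_k\|=0. \tag{24}$$

**Proof.** The first assertions follow from Lemma 2.3, since $3\eta_i\le3\eta/4$ for $i\ge2$. Suppose that the sequence is infinite. By (18) and Lemma 3.1, $\limsup f_k\le\liminf f_k$, so $\{f_k\}$ converges.

Assume that (24) fails. No $g_k$ vanishes, so there is an $\epsilon>0$ with $\|g_k\|\ge\epsilon$ for all $k$. Consider a cycle whose index satisfies the conditions of Lemmas 3.2 and 3.3 and also
$$i>\max\{2R,1/\epsilon\},\qquad \eta_i\le\frac{\kappa\epsilon^2}{i^2},\qquad 2i^2\eta_i\le\frac{\eta_0}2. \tag{25}$$
All sufficiently large indices qualify, because $\eta_i=2^{-i}\eta_0$. We show that the cycle ends with $f\le T$.

First, a standard step of this cycle taken from a point with $\|d_k\|\le i\|g_k\|$ reaches the target. Indeed, (14), (16) and (25) give
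$$f_{k+1}\le T+\eta_i-\kappa\epsilon^2/i^2\le T. \tag{26}$$
The cycle can end in three ways.

*It ends in Step 2.* The last two conditions in (12) cannot hold, by Lemma 3.2 and (25). If the first holds, then $f_{k+1}<f_k\le T$. If the second holds, (26) applies.

*It ends in Step 4, with $\psi(b)\le0$.* The point $x_k+bd_k$ is at distance $i>R$ from $x_k$, so it lies outside $\mathcal L$. By (17),
$$\phi(b)-\phi(0)>f_0-f_k\ge\eta_0/2.$$
On the other hand, (16) and (25) give $2qb=2i^2(f_k-T)\le\eta_0/2$. Thus $\psi(b)>0$, and this case does not occur.

*It ends in Step 5.* By Lemma 3.3, either $f_{k+2}\le T$ or $\|d_{k+1}\|\le i\|g_{k+1}\|$. In the latter case (26) applies at iteration $k+1$, whose step is standard.

The cycle therefore reaches its target. Since also $\gamma_k\ge\epsilon>1/i$, Step 6 leaves $i$ unchanged. The same holds for every later cycle, which contradicts Lemma 3.1. $\square$

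**Corollary 3.1.** *Under the assumptions of Theorem 3.1, let the standard steps be computed by the descent search. For every $\epsilon>0$, the algorithm encounters an iterate or trial point with $\|g\|\le\epsilon$ after finitely many evaluations of $f$ and $g$.*

**Proof.** If every search is finite, apply Theorem 3.1. Otherwise, by Lemma 2.2, the trial points of the first infinite search converge to a stationary point. $\square$

Away from the HS vertex, short steps do make $\beta_{k+1}$ small, and the reasoning of [12,21] carries over. We include the proof to complete the treatment of (7).

**Theorem 3.2.** *Assume (H1) and (H2), and let $v<1$. Fix an integer $m\ge0$ and put $F_k=\max\{f_j:\max\{0,k-m\}\le j\le k\}$. In (2), (6) and (7), let $\alpha_k$ be the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ with*
$$\phi(\alpha)\le F_k+\mu\alpha\phi'(0),\qquad D(\alpha)>0,\qquad |N(\alpha)|\,\|d_k\|\le(1-c)D(\alpha)\|h(\alpha)\|. \tag{27}$$
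*Then the method is well defined and satisfies (3). Either it reaches a stationary point or $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** By induction on (27), $x_k\in\mathcal L$ and $\|d_k+g_k\|\le(1-c)\|g_k\|$. This gives (3) and $\|d_k\|\le2\|g_k\|$. Let
$$0<\alpha\le\alpha_*:=\frac{c}{8L}\min\{4(1-\mu),(1-c)(1-v)\}.$$
By (13), condition (4) holds, so $x_k+\alpha d_k\in\mathcal L$. By (H2),
$$\|h(\alpha)-g_k\|\,\|d_k\|\le4L\alpha\|g_k\|^2\le\tfrac12c(1-c)(1-v)\|g_k\|^2.$$
Hence $D(\alpha)\ge\frac12c(1-v)\|g_k\|^2$, and all of (27) holds. Thus $\alpha_k$ exists and
$$f_{k+1}\le F_k-\theta\|g_k\|^2,\qquad\theta=\mu c\min\{1,\alpha_*/2\}.$$
It follows that $\{F_k\}$ is nonincreasing and
$$F_{k+m+1}\le F_k-\theta\min_{k\le j\le k+m}\|g_j\|^2.$$
By (H1) this minimum tends to zero. Finally, (H2) gives $\|g_{j+1}\|\le(1+2L)\|g_j\|$, so
$$\|g_{k+m}\|\le(1+2L)^m\min_{k\le j\le k+m}\|g_j\|\to0.\qquad\square$$

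## 4. Linear convergence rate

As in [21], the rate is studied under a local assumption.

**(H4)** Algorithm (A) generates an infinite sequence converging to a point $x^*$. Near $x^*$ the function $f$ is twice continuously differentiable, and $\nabla^2f(x^*)$ is positive definite.

**Theorem 4.1.** *Assume (H1)–(H4) and let $v>0$. Then all steps are eventually standard, $f_k-f(x^*)$ tends to zero Q-linearly, and $x_k\to x^*$ at least R-linearly.*

**Proof.** Theorem 3.1 gives $g(x^*)=0$. Choose $0<m'\le M'$ and a ball about $x^*$ on which $m'I\preceq\nabla^2f\preceq M'I$. For large $k$ the iterates lie in this ball, so
$$d_k^Ty_k\ge m'\|s_k\|\,\|d_k\|,\qquad\|y_k\|\le M'\|s_k\|.$$
By (9), $|\beta_{k+1}|\le\|g_{k+1}\|\,\|y_k\|/(v\,d_k^Ty_k)$. Consequently
$$\|d_{k+1}\|\le K\|g_{k+1}\|,\qquad K=1+\frac{M'}{vm'}.$$
By Lemma 3.1, eventually $i\ge K$. The second condition in (12) then holds at the start of each cycle, so each cycle consists of one standard step. From (14) and strong convexity on the ball,
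$$f_k-f_{k+1}\ge\frac{\kappa}{K^2}\|g_k\|^2\ge\frac{2m'\kappa}{K^2}\big(f_k-f(x^*)\big).$$
This proves the Q-linear rate of the function values. The rate of the iterates follows from $\frac12m'\|x_k-x^*\|^2\le f_k-f(x^*)$. $\square$

Algorithm (A) also permits finite termination on quadratics.

**Proposition 4.1.** *Let $f$ be a strictly convex quadratic, and use the minimizer of $\phi$ as the standard step. Then Algorithm (A) is the linear conjugate gradient method and stops after at most $n$ iterations.*

**Proof.** The minimizer of $\phi$ satisfies (15), so it is a standard step. Suppose that all steps so far have been exact. Then $g_k^Td_k=-\|g_k\|^2$, and the orthogonality of the gradients in the linear method [14,17] gives
$$D(\bar\alpha)=\|g_k\|^2,\qquad N(\bar\alpha)=\|h(\bar\alpha)\|^2\ge0.$$
Hence $\bar\alpha$ is taken before Step 4 is reached, and $\beta_{k+1}=\|g_{k+1}\|^2/\|g_k\|^2$. The claim follows by induction. $\square$

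## 5. Conclusion

For functions with a Lipschitz gradient and a bounded level set, every formula in the PRP–LS–HS triangle can be made globally convergent by the choice of step sizes alone. The main case is the HS vertex, where backtracking fails and the proof uses the two-step identity (8).

At that vertex the result is weaker than Theorem 3.2 in two respects: it needs (H3), and it gives $\liminf\|g_k\|=0$ rather than the full limit. We do not know whether either restriction can be removed, or whether a monotone search can succeed. The constants in Algorithm (A) were chosen to keep the proof short. We report no numerical experiments and make no claim about practical efficiency. A search for HS with a polynomial bound on the number of evaluations would be a natural next step.
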